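\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\gft}{\mathsf{GFT}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\optD}{\mathsf{Opt}^{\mathrm D}}
\newcommand{\optF}{\mathsf{Opt}^{\mathrm F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

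\title{Regret Minimization in Bilateral Trade With\\ Non-Stationary and Barely Smooth Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gain from Trade (GFT) maximization in repeated bilateral trade with one-bit feedback and global budget balance. Lunghi, Castiglioni, and Marchesi obtained regret $\tilde\cO(T^{3/4})+\cO(C\log T)$ against the best budget-balanced distribution over prices, when the market is within total variation $C$ of a single $\sigma$-smooth distribution and $\sigma$ is a constant. We strengthen their theorem in two directions. First, the dependence on $1/\sigma$ drops from linear to logarithmic. Second, the market need not be close to stationary. On every sequence that is $1/\mathrm{poly}(T)$-smooth, or whose valuations have $\cO(\log T)$ bits, the regret is $\tilde\cO(T^{3/4})+\cO(D\log^2T)$, where $D$ is the largest deficit that the benchmark runs on an interval of rounds. One always has $D\le 2C$, and $D$ can be constant while $C$ is linear. The algorithm knows only $T$, and it retains both the $\cO(C\log T)$ guarantee and $\tilde\cO(T^{3/4})$ worst-case regret against the best fixed price. We prove that every budget-balanced algorithm with this fixed-price guarantee must pay $\Omega(D\log^2T)$.
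\end{abstract}

\section{Introduction}

In bilateral trade, an intermediary tries to move a good from a seller to a buyer whose valuations are private \citep{MS83}. The online version, introduced by \citet{CB21}, repeats this interaction for $T$ rounds. In round $t$ the learner offers a price $p_t$ to a seller of valuation $s_t$ and a price $q_t$ to a buyer of valuation $b_t$. Its objective is the total Gain from Trade (GFT),
\[
\alg:=\sum_{t=1}^T(b_t-s_t)\,\I(s_t\le p_t,\ b_t\ge q_t).
\]
Under Global Budget Balance (GBB), the learner may pay for some trades with the profit from others, provided that its total revenue is non-negative.

\citet{Ber24} introduced GBB and proved $\tilde\cO(T^{3/4})$ regret against the best fixed price, $\optF$, for adversarial valuations. This rate is tight \citep{Chen25}. They also defined a stronger baseline, $\optD$, the best distribution over prices that is budget balanced in expectation, and showed that it forces linear regret in the worst case. \citet{LPCM26} attained $\tilde\cO(T^{3/4})$ regret against $\optD$ for i.i.d.\ smooth valuations. \citet{LCM26} then gave one algorithm with
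\begin{equation}\label{eq:old}
\alg\ge\max\{\optD-\cO(C\log T),\ \optF\}-\tilde\cO(T^{3/4}),
\end{equation}
where $C$ is the cumulative total variation distance from one $\sigma$-smooth distribution.

The guarantee against $\optD$ in \eqref{eq:old} has two limits. A market that alternates between two distributions has $C=\Omega(T)$, so the bound is void. Moreover, the discretization error behind it is linear in the density bound $1/\sigma$, so the bound is also void for $\sigma\le T^{-1/4}$. This leads to the question:
\begin{center}
\emph{Is the distributional baseline learnable in markets that are far from stationary and far from smooth?}
\end{center}

\subsection{Our Results and Techniques}

We show that it is, as long as the baseline never goes deeply into debt. Let the \emph{drawdown} $D$ be the largest expected deficit of the optimal distribution on an interval of rounds. If the distributions are $\sigma$-smooth with $\sigma\ge1/\mathrm{poly}(T)$, and otherwise arbitrary, our GBB algorithm guarantees
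\[
\alg\ge\max\Big\{\optD-\cO\big(\min\{D\log^2T,\ C\log T\}\big),\ \optF\Big\}-\tilde\cO(T^{3/4}).
\]
Under the exact assumptions of \eqref{eq:old}, it recovers \eqref{eq:old} with logarithmic dependence on $1/\sigma$. The term $D\log^2T$ is optimal up to a constant factor for $D=T^\gamma$ and every fixed $\gamma\in(3/4,1)$. Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Regret against $\optD$. Earlier works treat $\sigma$ as a constant. Our upper bounds are displayed for any $\sigma\ge1/\mathrm{poly}(T)$ and come from a single algorithm.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
&\textbf{Market}&\textbf{Regret}\\
\midrule
\citet{Ber24}&arbitrary&$\Omega(T)$\\
\citet{LPCM26}&i.i.d., smooth&$\tilde\cO(T^{3/4})$\\
\citet{LCM26}&i.i.d., smooth, corruption $C$&$\tilde\cO(T^{3/4})+\cO(C\log T)$\\
\midrule
This work&period $m$, $\sigma$-smooth, corruption $C$&$\tilde\cO(T^{3/4}+m)+\cO(C\log T)$\\
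This work&any $\sigma$-smooth sequence&$\tilde\cO(T^{3/4})+\cO(D\log^2T)$\\
This work&any $\cO(\log T)$-bit valuations&$\tilde\cO(T^{3/4})+\cO(D\log^2T)$\\
This work (Theorem~\ref{thm:lower})&a $\frac1{16}$-smooth sequence&$\Omega(D\log^2T)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Choosing the Primal and the Dual Together}
\citet{LCM26} run separate primal and dual regret minimizers. We instead give every candidate distribution a virtual bank account and choose the weights and the multiplier jointly, so that the real budget matches the average reserve that the accounts ask for. Accounts of different sizes use different learning rates, as in the multi-scale experts algorithm of \citet{BDHN17}.

\paragraph{Learning With an Empty Budget}
Earlier algorithms call a revenue maximizer when the budget is low. Here that is hard to analyze, because a distribution of small drawdown can run a large deficit on a scattered set of rounds. We replace each unaffordable price pair by a lottery over profitable pairs, and we score it with optimistic values that can be estimated without any subsidy. The lottery is a round-by-round form of the logarithmic relation between GFT and revenue of \citet{Ber24}.

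\paragraph{Refining the Grid}
We halve a grid cell once it has absorbed about $T^{3/4}$ valuations. This at most doubles the number of cells, and each price meets only logarithmically many cells. Adaptive bisection was used against the fixed-price baseline by \citet{LCMsoda} and \citet{MST26}.

\paragraph{Relation to Long-Term Constraints}
Comparators that are balanced on windows of length $w$ were introduced by \citet{Lia19}. For bandits with knapsacks, \citet{Bra25} compete with them at a cost of order $\sqrt{wT}$, and \citet{Bra26} continue the study of pacing benchmarks. Our Lemma~\ref{lem:core} is a full-information statement in this spirit, and we claim no priority for it in isolation. Appendix~\ref{app:related} discusses further work.

\section{Preliminaries}

There are $T\ge2$ rounds. The valuations $(s_t,b_t)\in[0,1]^2$ are drawn independently across rounds from distributions $\cL_t$ fixed by an oblivious adversary. Point masses are allowed, so the model includes every deterministic sequence. We write $\E_t$ for expectation given the history before round $t$.

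\paragraph{Learning Protocol and Feedback}
A pair $a=(p,q)\in[0,1]^2$ \emph{trades} in round $t$ if $s_t\le p$ and $b_t\ge q$. In that case $\gft_t(a)=b_t-s_t$ and $\rev_t(a)=q-p$. Otherwise both are zero. The learner sees only whether its pair $(p_t,q_t)$ traded. We set
\[
F_t(a):=\Prob(a\text{ trades in round }t),\qquad g_t(a):=\E[\gft_t(a)],\qquad r_t(a):=(q-p)F_t(a).
\]
A \emph{lottery} $\pi$ is a distribution over pairs, and functions of pairs extend to lotteries by taking expectations. A lottery is \emph{two-point} if it is supported on at most two pairs.

\paragraph{Budget Balance}
Let $\rho_t:=\rev_t(p_t,q_t)$ and $B_t:=\sum_{\tau\le t}\rho_\tau$. An algorithm is GBB if $B_T\ge0$ almost surely on every instance.

\paragraph{Baselines}
A lottery is \emph{feasible} if $\sum_tr_t(\pi)\ge0$. The two baselines are
\[
\optF:=\max_{p\in[0,1]}\sum_{t=1}^T\gft_t(p,p),\qquad \optD:=\sup_{\pi\text{ feasible}}\ \sum_{t=1}^Tg_t(\pi).
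\]
Two-point lotteries suffice in the supremum \citep{Ber24}. Appendix~\ref{app:cor} recalls why.

\paragraph{Environment}
A distribution is \emph{$\sigma$-smooth} if it has a density bounded by $1/\sigma$. The corruption with respect to a distribution $\cP$ is $C=\sum_t\|\cL_t-\cP\|_{\mathrm{TV}}$, where $\|\cdot\|_{\mathrm{TV}}$ is the largest difference in the probability of an event. Our main theorem makes no assumption on the $\cL_t$. It uses three properties of the comparator instead.

\begin{definition}
For a lottery $\pi$, $d\ge0$ and $\delta\in(0,1]$, the \emph{drawdown}, the \emph{excess deficit} and the \emph{boundary mass} are
\begin{gather*}
D(\pi):=\max_I\Big(-\sum_{t\in I}r_t(\pi)\Big),\qquad
\cE_d(\pi):=\max_{I_1,\dots,I_k}\ \sum_{j=1}^k\Big(-\sum_{t\in I_j}r_t(\pi)-d\Big),\\
\omega_\delta(\pi):=\sum_{t=1}^T\E_{(p,q)\sim\pi}\big[\I(p>q)\,\Prob(p<s_t\le p+\delta\ \text{ or }\ q-\delta\le b_t<q)\big].
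\end{gather*}
The first maximum is over possibly empty intervals of rounds. The second is over families of $k\ge0$ disjoint intervals. The drawdown $D$ of the instance is the infimum of $D(\pi)$ over feasible two-point lotteries with $\sum_tg_t(\pi)\ge\optD-1$.
\end{definition}

Note that $\cE_d(\pi)=0$ for $d\ge D(\pi)$. A feasible lottery has expected revenue at least $-C/T$ under $\cP$. Hence $-r_t(\pi)\le C/T+\|\cL_t-\cP\|_{\mathrm{TV}}$, which gives $D\le2C$.

\section{Main Result and Proof Plan}

\begin{theorem}\label{thm:main}
There is a GBB algorithm with one-bit feedback, whose only input is $T$, such that on every instance the following holds with probability $1-\cO(1/T)$. For all two-point lotteries $\pi$, all $d\ge0$ and all $\delta\in(0,1]$,
\begin{equation}\label{eq:main}
\sum_{t=1}^Tg_t(\pi)-\alg\le\cO(\log T)\cdot\Big(\cE_d(\pi)+\omega_\delta(\pi)+\big(d+T^{3/4}\log T\big)\log\frac T\delta\Big).
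\end{equation}
Moreover, $\optF-\alg\le\cO(T^{3/4}\log^3T)$. All hidden constants are absolute.
\end{theorem}

\begin{corollary}\label{cor}
Let $\sigma\in(0,1]$. With probability $1-\cO(1/T)$, the same algorithm satisfies the following.
\begin{enumerate}
\item[(a)] Let $\cP_1,\cP_2,\dots$ be $\sigma$-smooth distributions with $\cP_{t+m}=\cP_t$, and let $C=\sum_t\|\cL_t-\cP_t\|_{\mathrm{TV}}$. Then
\[
\optD-\alg\le\cO\Big(C\log T+\big(m+T^{3/4}\log T\big)\log T\,\log\frac T\sigma\Big).
\]
\item[(b)] Suppose that $\frac1T\sum_t\cL_t$ is $\sigma$-smooth, or that all valuations lie in a set whose points are more than $\sigma$ apart. Then
\[
\optD-\alg\le\cO\Big(\big(D+T^{3/4}\log T\big)\log T\,\log\frac T\sigma\Big).
\]
\end{enumerate}
\end{corollary}

Part (a) with $m=1$ and constant $\sigma$, together with the bound against $\optF$, is the guarantee \eqref{eq:old}. Some regularity has to remain, since arbitrary i.i.d.\ valuations force linear regret \citep[Theorem~3.1]{LPCM26}. We do not claim that the logarithmic factors next to $C$ or $T^{3/4}$ are optimal. For $\sigma\ge1/\mathrm{poly}(T)$, those next to $D$ are.

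\begin{theorem}\label{thm:lower}
Fix $0<\beta<\gamma<1$ and let $T$ be large enough. Consider a GBB algorithm, possibly with full feedback, such that $\E[\optF-\alg]\le T^\beta$ on every sequence of $\frac1{16}$-smooth distributions. There is such a sequence on which every feasible lottery has drawdown at most $T^\gamma$ and
\[
\optD-\E[\alg]\ge\Omega\big((\gamma-\beta)(1-\gamma)\,T^\gamma\log^2T\big).
\]
\end{theorem}

The hard market alternates between seasons in which revenue is cheap and seasons in which subsidies are valuable. The baseline gains $\Omega(T^\gamma\log T)$ over the fixed price $1/2$ in every cycle. A learner that must stay close to that price can only multiply its capital by a constant per cycle, so it misses $\Omega(\log T)$ cycles. The proof is in Appendix~\ref{app:lower}.

Section~\ref{sec:grid} builds the grid and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:pd} analyzes the accounts, Section~\ref{sec:obs} constructs the estimators, and Section~\ref{sec:all} proves Theorem~\ref{thm:main}. Throughout,
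\[
K:=\lceil T^{1/4}\rceil,\qquad n:=36K^2,\qquad V:=2nK,\qquad M:=2(1+\ln K),\qquad L:=\ln(8nT^3).
\]
Thus $K\ge2$, $V=\Theta(T^{3/4})$, $T/K<V$ and $nT\le V^2$.

\section{From a Continuous to an Adaptive Decision Space}\label{sec:grid}

Let $\Gamma^{(h)}$ be the set of multiples of $2^{-h}/K$ in $[0,1]$, and let $\Gamma:=\Gamma^{(0)}$. The learner keeps sets $\Gamma^s_t$ and $\Gamma^b_t$ of seller and buyer prices, both initially $\Gamma$, and we put $\cG_t:=\Gamma^s_t\times\Gamma^b_t$. Consecutive prices delimit \emph{seller cells} $(x',x]$ and \emph{buyer cells} $[y,y')$. To round a pair \emph{outward} to a grid is to round $p$ up and $q$ down.

Round $t$ is \emph{funded} if $B_{t-1}\ge1$, and \emph{tight} otherwise. The action set is $\cA_t:=\cG_t$ in funded rounds and $\cA_t:=\Gamma\times\Gamma$ in tight rounds. A pair of $\cA_t$ is \emph{blocked} if the round is tight and $p>q$. We write $[a]_t$ for the outward rounding of $a$ to $\cA_t$.

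The learner draws its pair from a distribution $\theta_t$ on the unblocked pairs of $\cA_t$. This distribution gives weight $1/K$ to the following exploration distribution $\mathsf{Ex}_t$.
\begin{itemize}
\item In a tight round, $\mathsf{Ex}_t$ is uniform on the unblocked pairs.
\item In a funded round, the two prices are independent. The price $p$ equals $1$ with probability $1/2$ and is otherwise uniform on $\Gamma^s_t$. The price $q$ equals $0$ with probability $1/2$ and is otherwise uniform on $\Gamma^b_t$.
\end{itemize}
For unblocked $a\in\cA_t$, an unbiased estimate of $F_t(a)$ is
\[
\hat F_t(a):=\I\big((p_t,q_t)=a\text{ and it trades}\big)/\theta_t(a).
\]
The \emph{mass} of a cell in round $t$ is the probability that it contains the corresponding valuation. It equals $F_t(x,0)-F_t(x',0)$ for a seller cell and $F_t(1,y)-F_t(1,y')$ for a buyer cell.

\paragraph{Splitting Rule}
Each cell has a counter that starts at zero. After a funded round we add to it the mass of the cell, computed with $\hat F_t$ in place of $F_t$. A cell whose counter is at least $3VL$ is replaced by its two halves, unless $K$ splits have already been made on its side.

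Each side therefore has at most $2K+1\le3K$ prices. So $|\cA_t|\le n$ and
\begin{equation}\label{eq:theta}
\theta_t(a)\ge\frac1{nK}\ \text{ for unblocked }a,\qquad \theta_t(x,0),\ \theta_t(1,y)\ge\frac3n\ \text{ for funded $t$, }x\in\Gamma^s_t,\ y\in\Gamma^b_t.
\end{equation}

\begin{lemma}\label{lem:cells}
With probability at least $1-1/T$, the mass of every cell, summed over the funded rounds in which the cell is present, is at most $6VL$.
\end{lemma}

\section{A Primal-Dual Approach With Accounts}\label{sec:alg}

\paragraph{Accounts}
An \emph{account} $i$ consists of three items:
\begin{itemize}
\item a level $h\in\{0,\dots,T\}$;
\item a two-point lottery $\pi_i$ with prices in $\Gamma^{(h)}$ and probabilities that are multiples of $1/T$;
\item a capacity $c_i\in\{V,2V,4V,\dots\}$ with $c_i\le2(T+VL)$.
\end{itemize}
Let $N_h$ be the number of accounts of level $h$. An account of that level has learning rate and prior
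\[
\eta_i:=\frac1{32Mc_i},\qquad \mu_i:=\frac1{(T+1)N_hc_i}.
\]
Thus $\sum_i\mu_ic_i=1$ and $\ln(1/\mu_i)=\cO(h+\log T)$.

Section~\ref{sec:obs} supplies estimates $\hat g_t(a),\hat r_t(a)\in[-V,V]$ that depend on $a$ only through $[a]_t$. The \emph{balance} of an account starts at $X_0(i):=c_i$. The balance and the \emph{bailout} of round $t$ are
\[
X_t(i):=\min\big\{c_i,\ (X_{t-1}(i)+\hat r_t(\pi_i))^+\big\},\qquad u_t(i):=\big(-X_{t-1}(i)-\hat r_t(\pi_i)\big)^+.
\]
For a multiplier $\lambda\in[0,M]$, the \emph{score} of the account is
\[
S_t(i,\lambda):=\sum_{\tau\le t}\big(\hat g_\tau(\pi_i)-Mu_\tau(i)\big)+\lambda X_t(i)-c_i\Big(M+\frac{(M-\lambda)^2}{2M}\Big).
\]

\paragraph{Weights and Multiplier}
Define the weights and the \emph{reserve} by
\[
w_t(i,\lambda):=\mu_i\,e^{\eta_i(S_{t-1}(i,\lambda)-z_t(\lambda))},\qquad
R_t(\lambda):=1+\sum_iw_t(i,\lambda)\Big(X_{t-1}(i)+c_i\Big(1-\frac\lambda M\Big)\Big).
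\]
Here $z_t(\lambda)$ is the unique number that makes the weights sum to one. It is continuous in $\lambda$, and so is $R_t$.

If $R_t(M)\ge B_{t-1}$, set $\lambda_t:=M$. Otherwise, if $R_t(0)\le B_{t-1}$, set $\lambda_t:=0$. Otherwise let $\lambda_t$ be the smallest solution of $R_t(\lambda)=B_{t-1}$. In every case,
\begin{equation}\label{eq:kkt}
(\lambda-\lambda_t)\big(R_t(\lambda_t)-B_{t-1}\big)\le0\qquad\text{for all }\lambda\in[0,M].
\end{equation}
Since $R_t\ge1$, \emph{every tight round has $\lambda_t=M$}.

\paragraph{Replacing Blocked Pairs}
For a blocked pair $a=(p,q)$, let
\[
N^+(a):=\{(x,q):x\in\Gamma,\ x<q\}\cup\{(p,x):x\in\Gamma,\ x>p\}.
\]
The lottery $\nu_t(a)$ gives probability $1/(Mj)$ to each pair of $N^+(a)$ whose buyer price exceeds its seller price by $j/K$. It puts the remaining probability on $(0,0)$. This is well defined, since each $j\le K$ occurs at most twice and $2\sum_{j\le K}1/j\le M$. For unblocked $a$, let $\nu_t(a)$ be the point mass at $a$.

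\begin{algorithm}[h]
\caption{Primal-Dual With Accounts}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $\lambda_t$ and set $w_t(i)\gets w_t(i,\lambda_t)$
\State Let $x_t$ be the law of $[a]_t$ when $i\sim w_t$ and $a\sim\pi_i$
\State $\theta_t\gets(1-\frac1K)\sum_{a\in\cA_t}x_t(a)\,\nu_t(a)+\frac1K\mathsf{Ex}_t$
\State Post $(p_t,q_t)\sim\theta_t$ and observe whether it trades
\State Update the budget and the accounts, then apply the splitting rule
\EndFor
\end{algorithmic}
\end{algorithm}

A tight round has $p_t\le q_t$, and a funded round loses at most $1\le B_{t-1}$. Hence $B_t\ge0$ for all $t$, and Algorithm~\ref{alg:main} is GBB.

\section{Regret Minimization via Accounts}\label{sec:pd}

Both lemmas of this section are deterministic. The first says that competing with an account costs an amount linear in its capacity and in its bailouts. Let $Q_t:=\E_{a\sim x_t}[\hat g_t(a)^2+\hat r_t(a)^2]$.

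\begin{lemma}\label{lem:core}
Every account $i$ satisfies
\[
\sum_t\big(\hat g_t(\pi_i)-Mu_t(i)\big)\le\sum_t\big(\hat g_t(x_t)+\lambda_t\hat r_t(x_t)-\lambda_t\rho_t\big)+Mc_i\Big(2+32\ln\frac1{\mu_i}\Big)+\frac{3M}V\sum_t(1+Q_t).
\]
\end{lemma}

The second links bailouts to the excess deficit.

\begin{lemma}\label{lem:bail}
For every account $i$ there are $k\ge0$ disjoint intervals $I_1,\dots,I_k$ such that
\[
\sum_tu_t(i)=\sum_{j=1}^k\Big(-\sum_{t\in I_j}\hat r_t(\pi_i)-c_i\Big).
\]
\end{lemma}

\section{Estimators and Observability Without a Budget}\label{sec:obs}

One bit does not reveal the GFT, and a blocked pair cannot be posted at all. We therefore estimate surrogate values that involve only unblocked pairs. For a set $A$ of pairs, write $F_t[A]:=\frac1K\sum_{a\in A}F_t(a)$. For $a=(p,q)\in\cA_t$, let
\[
N(a):=\{(x,q):x\in\Gamma,\ x<p\}\cup\{(p,x):x\in\Gamma,\ x>q\},\qquad N^0(a):=\{(x,x):x\in\Gamma,\ q\le x<p\}.
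\]
The surrogates are
\[
\big(\tilde g_t(a),\ \tilde r_t(a)\big):=
\begin{cases}
\big((q-p)F_t(a)+F_t[N(a)],\ \ (q-p)F_t(a)\big)&\text{if $a$ is unblocked},\\[2pt]
\big(F_t[N^+(a)]+F_t[N^0(a)],\ \ -F_t[N^0(a)]\big)&\text{if $a$ is blocked}.
\end{cases}
\]
The first line is a discrete form of the decomposition in \citet[Lemma~8.1]{LPCM26}. The next lemma shows that the learner can collect the surrogate values, and that they do not undervalue the comparator.

\begin{lemma}\label{lem:sur}
\begin{enumerate}
\item[(i)] For $a\in\cA_t$, we have $g_t(\nu_t(a))+\lambda_tr_t(\nu_t(a))\ge\tilde g_t(a)+\lambda_t\tilde r_t(a)-2/K$.
\item[(ii)] Let $a=(p,q)\in[0,1]^2$ and $[a]_t=(p',q')$. Then $\tilde g_t([a]_t)\ge g_t(a)-\varepsilon_t(a)$ and $\tilde r_t([a]_t)\ge r_t(a)-\varepsilon_t(a)$, where
\[
\varepsilon_t(a):=\frac4K+\I(t\text{ is funded},\ p>q)\,\Prob(p<s_t\le p'\ \text{ or }\ q'\le b_t<q).
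\]
The same holds with $[a]_t$ replaced throughout by $[a^h]_t$, where $a^h$ is the outward rounding of $a$ to $\Gamma^{(h)}\times\Gamma^{(h)}$ and $h\ge0$.
\end{enumerate}
\end{lemma}

Let $\bar g_t,\bar r_t$ be the surrogates computed with $\hat F_t$ in place of $F_t$. They are unbiased for $\tilde g_t,\tilde r_t$. As in \textsf{EXP3.P} \citep{ACFS02}, we add a bonus proportional to a variance bound:
\[
v_t(a):=\begin{cases}2n+1/\theta_t(a)&\text{if $a$ is unblocked},\\ 2n&\text{if $a$ is blocked},\end{cases}
\qquad \hat g_t:=\bar g_t+\frac{v_t}V,\qquad \hat r_t:=\bar r_t+\frac{v_t}V.
\]
These functions and the surrogates are extended to $a\in[0,1]^2$ by evaluating them at $[a]_t$. At most one value of $\hat F_t$ is nonzero, so \eqref{eq:theta} gives $|\bar g_t|,|\bar r_t|\le nK$ and $v_t\le V$. Thus $|\hat g_t|,|\hat r_t|\le V$, as required.

\begin{lemma}\label{lem:est}
With probability at least $1-1/T$, the following statements hold.
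\begin{enumerate}
\item[(i)] For every interval $I=[t_1,t_2]$ and every $a\in\cG_{t_1}$, both $\sum_{t\in I}(\tilde g_t(a)-\hat g_t(a))$ and $\sum_{t\in I}(\tilde r_t(a)-\hat r_t(a))$ are at most $VL$.
\item[(ii)] $\sum_t(1+Q_t)=\cO(V^2L)$.
\item[(iii)] $\sum_t\big(\hat g_t(x_t)+\lambda_t\hat r_t(x_t)-\lambda_t\rho_t\big)\le\alg+\cO(MVL)$.
\end{enumerate}
\end{lemma}

\section{Putting Everything Together}\label{sec:all}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Budget balance was shown in Section~\ref{sec:alg}. We work on the events of Lemmas~\ref{lem:cells} and~\ref{lem:est}, which do not depend on $\pi$, $d$ or $\delta$.

\emph{Distributional benchmark.}
Fix $\pi,d,\delta$ and let $h:=\lceil\log_2(1/\delta)\rceil$. We may assume $d,h\le T$, since the left side of \eqref{eq:main} is at most $2T$. Rounding the probabilities of $\pi$ to multiples of $1/T$ changes each of $\sum_tg_t(\pi)$, $\cE_d(\pi)$ and $\omega_\delta(\pi)$ by at most $2$. So we may assume that they are such multiples.

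Let $i$ be an account of level $h$ whose lottery is obtained from $\pi$ by moving each atom $a$ to $a^h$, and whose capacity satisfies $d+VL\le c_i\le2(d+VL)$.

A price in $\Gamma^{(h)}$ lies in the interior of at most $h$ of the cells ever created on its side. Indeed, these cells are nested, and a cell obtained by $h$ or more halvings has no point of $\Gamma^{(h)}$ in its interior. We use this fact twice.

First, consider an atom $a=(p,q)$ with $p>q$ and a funded round. Write $a^h=(p^h,q^h)$ and $[a^h]_t=(p',q')$. Then $(p,p^h]\subseteq(p,p+\delta]$. The interval $(p^h,p']$ is either empty or contained in a current cell that has $p^h$ in its interior. The buyer's side is symmetric. By Lemmas~\ref{lem:sur}(ii) and~\ref{lem:cells}, there are numbers $\varepsilon_t\ge0$ with
\[
\tilde g_t(\pi_i)\ge g_t(\pi)-\varepsilon_t,\qquad \tilde r_t(\pi_i)\ge r_t(\pi)-\varepsilon_t,\qquad \sum_t\varepsilon_t\le\frac{4T}K+\omega_\delta(\pi)+12hVL.
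\]

Second, the outward roundings to $\cG_t$ of the atoms of $\pi_i$ change at most $4h$ times in total. Between two changes, each atom has the same surrogates and estimates as its rounding, which is a fixed grid pair. So if an interval $I$ contains $k$ changes, Lemma~\ref{lem:est}(i) applied to its $k+1$ pieces gives
\[
\sum_{t\in I}\hat r_t(\pi_i)\ge\sum_{t\in I}\big(r_t(\pi)-\varepsilon_t\big)-(k+1)VL,
\]
and likewise for $\hat g_t$ and $g_t$.

Put $\Xi:=\sum_t\varepsilon_t+(4h+1)VL\le\omega_\delta(\pi)+\cO((h+1)VL)$. We apply the last inequality to the whole horizon and to the intervals of Lemma~\ref{lem:bail}. Since $c_i\ge d+VL$,
\[
\sum_t\hat g_t(\pi_i)\ge\sum_tg_t(\pi)-\Xi,\qquad \sum_tu_t(i)\le\cE_d(\pi)+\Xi.
\]
Substituting these bounds and Lemma~\ref{lem:est}(ii)--(iii) into Lemma~\ref{lem:core} yields
\[
\sum_tg_t(\pi)-\alg\le M\cE_d(\pi)+(M+1)\,\Xi+\cO\big(M(d+VL)(h+\log T)\big).
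\]
As $M,L=\cO(\log T)$ and $V=\cO(T^{3/4})$, this is \eqref{eq:main}.

\emph{Fixed-price benchmark.}
Condition on the valuations, so that each $\cL_t$ is a point mass. Apply \eqref{eq:main} to the best pair $(p,p)$ with $d=0$ and $\delta=1$. Its excess deficit and boundary mass are zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32:48--77, 2002.
\bibitem[Azar et~al.(2024)]{AFF24} Y.~Azar, A.~Fiat, and F.~Fusco. An $\alpha$-regret analysis of adversarial bilateral trade. \emph{Artificial Intelligence}, 337:104231, 2024.
\bibitem[Bernasconi et~al.(2024)]{Ber24} M.~Bernasconi, M.~Castiglioni, A.~Celli, and F.~Fusco. No-regret learning in bilateral trade via global budget balance. In \emph{STOC}, 2024.
\bibitem[Braverman et~al.(2025)]{Bra25} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.
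\bibitem[Braverman et~al.(2026)]{Bra26} M.~Braverman, J.~Liu, J.~Mao, J.~Schneider, and E.~Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.
\bibitem[Bubeck et~al.(2017)]{BDHN17} S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh. Online auctions and multi-scale online learning. In \emph{EC}, 2017.
\bibitem[Cesa-Bianchi et~al.(2021)]{CB21} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. A regret analysis of bilateral trade. In \emph{EC}, 2021.
\bibitem[Cesa-Bianchi et~al.(2024)]{CB24} N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, F.~Fusco, and S.~Leonardi. Regret analysis of bilateral trade with a smoothed adversary. \emph{JMLR}, 25(234):1--36, 2024.
\bibitem[Chen et~al.(2025)]{Chen25} H.~Chen, Y.~Jin, P.~Lu, and C.~Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.
\bibitem[Fikioris and Tardos(2023)]{FT23} G.~Fikioris and \'E.~Tardos. Approximately stationary bandits with knapsacks. In \emph{COLT}, 2023.
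\bibitem[Jin(2026)]{Jin26} Y.~Jin. Tight regret bounds for bilateral trade under semi feedback. arXiv:2601.16412, 2026.
\bibitem[Liakopoulos et~al.(2019)]{Lia19} N.~Liakopoulos, A.~Destounis, G.~Paschos, T.~Spyropoulos, and P.~Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. In \emph{ICML}, 2019.
\bibitem[Lunghi et~al.(2026a)]{LCM26} A.~Lunghi, M.~Castiglioni, and A.~Marchesi. Regret minimization in bilateral trade with perturbed markets. arXiv:2605.10475, 2026.
\bibitem[Lunghi et~al.(2026b)]{LCMsoda} A.~Lunghi, M.~Castiglioni, and A.~Marchesi. Better regret rates in bilateral trade via sublinear budget violation. In \emph{SODA}, 2026.
\bibitem[Lunghi et~al.(2026c)]{LPCM26} A.~Lunghi, M.~Piccinato, M.~Castiglioni, and A.~Marchesi. A stronger benchmark for online bilateral trade: From fixed prices to distributions. arXiv:2602.05681, 2026.
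\bibitem[Ma et~al.(2026)]{MST26} M.~Ma, H.~Song, and Y.~Tong. Optimal online learning in bilateral trade through interest. arXiv:2611.01999, 2026.
\bibitem[Mannor et~al.(2009)]{MTY09} S.~Mannor, J.~Tsitsiklis, and J.~Y.~Yu. Online learning with sample path constraints. \emph{JMLR}, 10:569--590, 2009.
\bibitem[Myerson and Satterthwaite(1983)]{MS83} R.~Myerson and M.~Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory}, 29(2):265--281, 1983.
\end{thebibliography}

\appendix

\section{Additional Related Works}\label{app:related}

Under per-round budget balance, \citet{AFF24} obtain sublinear $2$-regret for adversarial valuations, and \citet{CB24} obtain sublinear regret against a smoothed adversary. Under GBB, \citet{Chen25} and \citet{Jin26} determine the rates against the best fixed price in several feedback models. \citet{MST26} show that the optimal competitive ratio against $\optD$ for unrestricted adversarial valuations is $2$. An additive guarantee must therefore involve a parameter of the instance, such as $C$ or $D$.

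For general long-term constraints, the impossibility of competing with every globally feasible comparator goes back to \citet{MTY09}. \citet{FT23} interpolate between stochastic and adversarial bandits with knapsacks, with multiplicative guarantees.

\section{Omitted Proofs From Section~\ref{sec:grid}}

We use the following standard inequality. For the applications below, note that $2e^{-L}=1/(4nT^3)$.

\begin{lemma}\label{lem:conc}
Let $\xi_t$ be adapted, with $|\xi_t|\le W$ and $\E_t[\xi_t^2]\le v_t$ for predictable $v_t$. For a fixed interval $I$, with probability at least $1-2e^{-L}$ given the history before $I$,
\[
\Big|\sum_{t\in I}(\xi_t-\E_t\xi_t)\Big|\le\frac1W\sum_{t\in I}v_t+WL.
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_te^{\pm\xi_t/W}\le\exp(\pm\E_t\xi_t/W+v_t/W^2)$. Apply Markov's inequality to the two resulting supermartingales.
\end{proof}

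\begin{proof}[Proof of Lemma~\ref{lem:cells}]
Fix an interval $[t_1,t_2]$ and one of the at most $4K$ cells present in round $t_1$. Its endpoints stay in the grid, so its estimated mass is defined in all later funded rounds. Let $\xi_t$ be this estimate in funded rounds and $0$ in tight rounds. By \eqref{eq:theta}, $|\xi_t|\le V$ and $\E_t[\xi_t^2]\le n$. Lemma~\ref{lem:conc} and a union bound show that, with probability at least $1-1/T$, every counter is always within $nT/V+VL\le2VL$ of the true mass that its cell has accumulated in funded rounds.

On this event, a cell that is split has accumulated mass at least $VL>T/K$. The cells present on one side in a given round are disjoint, so all cells of that side together accumulate at most $T$. Hence each side has fewer than $K$ splits, and the cap never applies. Before the last round in which a cell is present, its counter is therefore below $3VL$. Its total mass is at most $5VL+1\le6VL$.
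\end{proof}

\section{Omitted Proofs From Section~\ref{sec:pd}}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
For a vector $S$ indexed by accounts, let
\[
\Psi(S):=\min_{z\in\mathbb R}\Big\{z+\sum_i\frac{\mu_i}{\eta_i}e^{\eta_i(S_i-z)}\Big\}.
\]
The minimizer $z$ is the number for which $w_i:=\mu_ie^{\eta_i(S_i-z)}$ sums to one. The function $\Psi$ is non-decreasing in each coordinate. Since $w_i\le1$,
\begin{equation}\label{eq:low}
\Psi(S)\ge z\ge S_i-\frac1{\eta_i}\ln\frac1{\mu_i}.
\end{equation}
If $\eta_i|f_i|\le1$ for all $i$, then keeping the same $z$ and using $e^x\le1+x+x^2$ gives
\begin{equation}\label{eq:smooth}
\Psi(S+f)\le\Psi(S)+\sum_iw_if_i+\sum_iw_i\eta_if_i^2.
\end{equation}
Our potential is $\Phi_t(\lambda):=\Psi(S_t(\cdot,\lambda))+\lambda(1-B_t)$.

\emph{One round.}
Fix $t$ and $\lambda\in[0,M]$. Write $\Delta:=\lambda-\lambda_t$, $w_i:=w_t(i)$ and $\bar c:=\sum_iw_ic_i\ge V$. Since $X_t(i)-X_{t-1}(i)\le\hat r_t(\pi_i)+u_t(i)$ and $0\le\lambda\le M$,
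\[
S_t(i,\lambda)-S_{t-1}(i,\lambda)\le y_i:=\hat g_t(\pi_i)+\lambda\hat r_t(\pi_i).
\]
Changing the multiplier changes the score by
\[
\alpha_i:=S_{t-1}(i,\lambda)-S_{t-1}(i,\lambda_t)=\Delta\Big(X_{t-1}(i)+c_i\Big(1-\frac{\lambda_t}M\Big)\Big)-\frac{c_i\Delta^2}{2M}.
\]
The derivative of $S_{t-1}(i,\cdot)$ lies in $[0,2c_i]$, so $|\alpha_i|\le2c_i|\Delta|\le2Mc_i$. Also $|y_i|\le2MV\le2Mc_i$. Thus \eqref{eq:smooth} applies at $S=S_{t-1}(\cdot,\lambda_t)$ with $f=\alpha+y$, and
\[
\Phi_t(\lambda)-\Phi_{t-1}(\lambda_t)\le\Big[\sum_iw_i\alpha_i+\Delta(1-B_{t-1})\Big]+2\sum_iw_i\eta_i\alpha_i^2+\Big[\sum_iw_iy_i-\lambda\rho_t\Big]+2\sum_iw_i\eta_iy_i^2.
\]
We bound the four terms in order.
\begin{itemize}
\item The first equals $\Delta(R_t(\lambda_t)-B_{t-1})-\bar c\Delta^2/(2M)$. By \eqref{eq:kkt}, it is at most $-\bar c\Delta^2/(2M)$.
\item The second is at most $8\Delta^2\sum_iw_i\eta_ic_i^2=\bar c\Delta^2/(4M)$.
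\item The third equals $\hat g_t(x_t)+\lambda_t\hat r_t(x_t)-\lambda_t\rho_t+\Delta(\hat r_t(x_t)-\rho_t)$.
\item The fourth is at most $MQ_t/(8V)$. This uses $y_i^2\le2M^2(\hat g_t(\pi_i)^2+\hat r_t(\pi_i)^2)$, $\eta_i\le1/(32MV)$ and Jensen's inequality.
\end{itemize}
The terms that contain $\Delta$ add up to at most
\[
\Delta(\hat r_t(x_t)-\rho_t)-\frac{V\Delta^2}{4M}\le\frac MV(\hat r_t(x_t)-\rho_t)^2\le\frac{2M}V(Q_t+1).
\]
Therefore, for every $\lambda\in[0,M]$,
\[
\Phi_t(\lambda)-\Phi_{t-1}(\lambda_t)\le\hat g_t(x_t)+\lambda_t\hat r_t(x_t)-\lambda_t\rho_t+\frac{3M}V(1+Q_t).
\]

\emph{Summing over rounds.}
Take $\lambda=\lambda_{t+1}$, with $\lambda_{T+1}:=0$. The left sides telescope to $\Phi_T(0)-\Phi_0(\lambda_1)$. Since $S_0\le0$, the choice $z=0$ gives $\Phi_0(\lambda_1)\le\sum_i\mu_i/\eta_i+M=33M$. By \eqref{eq:low},
\[
\Phi_T(0)\ge\sum_t\big(\hat g_t(\pi_i)-Mu_t(i)\big)-\frac32Mc_i-32Mc_i\ln\frac1{\mu_i}.
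\]
The lemma follows because $33\le V/2\le c_i/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bail}]
Cut the horizon after every round in which $X_t(i)=c_i$. Each piece then starts with a full balance. If a piece contains a positive bailout, let $I$ be its initial segment up to the last such round. During $I$ the balance is never truncated from above, and it ends at $0$. Hence $0=c_i+\sum_{t\in I}(\hat r_t(\pi_i)+u_t(i))$. Sum this identity over the pieces.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:obs}}

\begin{proof}[Proof of Lemma~\ref{lem:sur}]
We start with two counting facts. First,
\begin{equation}\label{eq:c1}
|g_t(a)-\tilde g_t(a)|\le2/K\qquad\text{for unblocked }a\in\cA_t.
\end{equation}
If $a=(p,q)$ does not trade, no pair of $N(a)$ does. If it trades, then $\gft_t(a)-\rev_t(a)=(p-s_t)+(b_t-q)$. The number of trading pairs in $N(a)$ is then $|\Gamma\cap[s_t,p)|+|\Gamma\cap(q,b_t]|$, which is within $2$ of $K$ times that quantity. Taking expectations gives \eqref{eq:c1}. Second,
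\begin{equation}\label{eq:c2}
\E[\gft_t(a)^+]\le\tilde g_t(a)+2/K\qquad\text{for blocked }a\in\cA_t.
\end{equation}
Suppose that $a$ trades and $s_t<b_t$. There are at least $K(b_t-s_t)-1$ points $x\in\Gamma\cap[s_t,b_t]$. Each such $x\ne p$ gives a distinct trading pair of $N^+(a)\cup N^0(a)$: the pair $(x,q)$ if $x<q$, the pair $(x,x)$ if $q\le x<p$, and the pair $(p,x)$ if $x>p$. This gives \eqref{eq:c2}.

\emph{Part (i).}
For unblocked $a$ the claim follows from \eqref{eq:c1}. For blocked $a$ we have $\lambda_t=M$, $g_t(\nu_t(a))\ge0$ and $Mr_t(\nu_t(a))=F_t[N^+(a)]$. On the other hand,
\[
\tilde g_t(a)+M\tilde r_t(a)=F_t[N^+(a)]-(M-1)F_t[N^0(a)]\le F_t[N^+(a)].
\]

\emph{Part (ii).}
Let $a'=(p',q')$ be $[a]_t$ or $[a^h]_t$. All price sets contain $\Gamma$, so $p\le p'\le p+1/K$ and $q-1/K\le q'\le q$. In particular, $a'$ trades whenever $a$ does.

Suppose that $a'$ is unblocked. When both pairs trade, they have the same GFT and their revenues differ by at most $2/K$. When only $a'$ trades, its GFT and revenue are both at least $q'-p'$. If $p\le q$, this is at least $-2/K$. If $p>q$, it is at least $-1$; in that case the round is funded, and the event requires $p<s_t\le p'$ or $q'\le b_t<q$. Together with \eqref{eq:c1}, this proves the claim.

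Suppose that $a'$ is blocked. Then $a'$ is the outward rounding of $a$ to $\Gamma\times\Gamma$. The claim for the GFT follows from \eqref{eq:c2}, because $\gft_t(a)\le\gft_t(a')^+$. For the revenue there are two cases. If $p\le q$, then $r_t(a)\le2/K$ and $|N^0(a')|\le2$, so $\tilde r_t(a')\ge r_t(a)-4/K$. If $p>q$, every pair $(x,x)\in N^0(a')$ other than $(q',q')$ has $q<x<p$, and so trades only when $a$ does. There are at most $K(p-q)+1$ such pairs. Hence $-\tilde r_t(a')\le(p-q)F_t(a)+2/K=-r_t(a)+2/K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $A$ be a set of at most $2K$ unblocked pairs. By \eqref{eq:theta}, $0\le\hat F_t[A]\le n$, and so $\E_t[\hat F_t[A]^2]\le nF_t[A]\le2n$. This covers $N(a)$ for unblocked $a$. It also covers $N^0(a)$ and the disjoint union $N^+(a)\cup N^0(a)$ for blocked $a$.

For unblocked $a$ we have $\E_t[\hat F_t(a)^2]\le1/\theta_t(a)$ and $\hat F_t(a)\hat F_t[N(a)]=0$. Also $\theta_t(a)\ge x_t(a)/2$. Since $|\cA_t|\le n$, we get
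\begin{equation}\label{eq:var}
\E_t[\bar g_t(a)^2]\le v_t(a),\qquad \E_t[\bar r_t(a)^2]\le v_t(a),\qquad v_t(x_t)\le4n.
\end{equation}
Below, Lemma~\ref{lem:conc} is applied at most $2nT^2+2$ times, so the total failure probability is at most $1/T$.

\emph{Part (i).}
The grid $\cG_{t_1}$ has at most $n$ pairs and is determined before round $t_1$. For each of them, apply Lemma~\ref{lem:conc} to $\bar g_t(a)$ and to $\bar r_t(a)$ with $W=V$. The variance term equals the sum of the bonuses.

\emph{Part (ii).}
Let $\zeta_t:=\E_{a\sim x_t}[\bar g_t(a)^2+\bar r_t(a)^2]$. The bonuses are at most $1$, so $Q_t\le2\zeta_t+4$. If $a\in\cA_t$ is not the posted pair, then $|\bar g_t(a)|,|\bar r_t(a)|\le n$. The posted pair $a$ contributes at most $2x_t(a)/\theta_t(a)^2\le4nK\le2n^2$ to $\zeta_t$. Thus $0\le\zeta_t\le4n^2$.

By \eqref{eq:var}, $\E_t\zeta_t\le8n$, and hence $\E_t[\zeta_t^2]\le32n^3$. Lemma~\ref{lem:conc} with $W=4n^2$ gives $\sum_t\zeta_t\le16nT+4n^2L=\cO(V^2L)$.

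\emph{Part (iii).}
Let $\xi_t:=\bar g_t(x_t)+\lambda_t\bar r_t(x_t)-\gft_t(p_t,q_t)-\lambda_t\rho_t$. Exploration has probability $1/K$, and $|g_t+\lambda_tr_t|\le1+M$. So Lemma~\ref{lem:sur}(i) gives
\[
\E_t\xi_t\le\frac2K+\frac{2(1+M)}K\le\frac{6M}K.
\]
Moreover $|\xi_t|\le2MV$, and $\E_t[\xi_t^2]=\cO(M^2n)$ by \eqref{eq:var} and Jensen's inequality. Lemma~\ref{lem:conc} gives $\sum_t\xi_t=\cO(MT/K+MnT/V+MVL)=\cO(MVL)$. The bonuses add at most $(1+M)\,4nT/V=\cO(MV)$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

We first recall why two-point lotteries suffice. For any lottery, the point $(\sum_tg_t(\pi),\sum_tr_t(\pi))$ is the mean of a bounded random vector in $\mathbb R^2$. It is therefore a convex combination of the points of three price pairs. Increase its first coordinate until it reaches an edge of their triangle. This gives a two-point lottery with the same total revenue and no less GFT.

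\emph{Part (a).}
Let $\pi$ be a feasible two-point lottery. Put $C_t:=\|\cL_t-\cP_t\|_{\mathrm{TV}}$, and let $r^\star$ be the expected revenue of $\pi$ under $\frac1m\sum_{t\le m}\cP_t$. The revenue of a fixed pair is a multiple of an indicator, with coefficient in $[-1,1]$. Splitting an interval $I$ into full periods and a remainder therefore gives
\[
\Big|\sum_{t\in I}r_t(\pi)-|I|\,r^\star\Big|\le2m+\sum_{t\in I}C_t.
\]
Taking $I$ to be the whole horizon, feasibility gives $r^\star\ge-(2m+C)/T$. Hence
\[
-\sum_{t\in I}r_t(\pi)-2m\le\sum_{t\in I}\Big(C_t+\frac{2m+C}T\Big)
\]
for every $I$, and so $\cE_{2m}(\pi)\le2C+2m$. For $\delta=\sigma/T$, smoothness gives $\omega_\delta(\pi)\le2+C$. Apply \eqref{eq:main} with $d=2m$ and take the supremum over $\pi$.

\emph{Part (b).}
Take a two-point lottery $\pi$ with $\sum_tg_t(\pi)\ge\optD-1$ and $D(\pi)\le d:=D+1$. Then $\cE_d(\pi)=0$. If the average distribution is $\sigma$-smooth, then $\omega_{\sigma/T}(\pi)\le2$, and \eqref{eq:main} gives the claim.

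In the discrete case, modify each atom as follows. Lower $p$ to the largest point of the valuation set that is at most $p$, or to $0$ if there is none. Raise $q$ to the smallest point that is at least $q$, or to $1$ if there is none. The trades are unchanged and no revenue decreases. The new lottery has $\cE_d=0$ and $\omega_\sigma=0$, so \eqref{eq:main} applies with $\delta=\sigma$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A Market With a Prescribed Price of Revenue}

Let $0<\kappa\le1/12$, and let $Z\in[0,1/4]$ be a random variable with $z\,\Prob(Z\ge z)\le\kappa$ for all $z\ge0$. Let $U$ be uniform on $[0,1]$ and independent of $Z$. The market $\cM(\kappa,Z)$ draws $(s,b)$ from one of two equally likely types:
\[
\big(\tfrac12-3\kappa+4\kappa U,\ \tfrac12+3\kappa+Z\big)\qquad\text{or}\qquad\big(\tfrac12-3\kappa-Z,\ \tfrac12+3\kappa-4\kappa U\big).
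\]
In both types $b>s$. Let $g$ and $r$ denote expected GFT and revenue in this market.

Write $p=\frac12-3\kappa+4\kappa u$ and $q=\frac12+3\kappa-4\kappa v$, so that $q-p=6\kappa-4\kappa(u+v)$. The first type trades if and only if $U\le u$ and $Z\ge-4\kappa v$. The second trades if and only if $U\le v$ and $Z\ge-4\kappa u$. For $u,v\in[0,1]$ and $y:=u+v$, integration gives
\begin{equation}\label{eq:box}
g=\frac{\varphi(u)+\varphi(v)}2,\qquad r=\kappa y(3-2y),\qquad\text{where }\varphi(u):=u(\E Z+6\kappa)-2\kappa u^2.
\end{equation}
The pair $(\frac12,\frac12)$ corresponds to $u=v=3/4$.

\begin{lemma}\label{lem:market}
Let $\lambda:=\E Z/(6\kappa)+1/2$. Every pair $a$ satisfies $g(a)+\lambda r(a)\le g(\frac12,\frac12)$ and $r(a)\le2\kappa$.
\end{lemma}
\begin{proof}
Let $H(y):=\varphi(y/2)+\lambda\kappa y(3-2y)=\kappa(2\lambda+\frac12)\,y(3-y)$. Its maximum is $H(3/2)=g(\frac12,\frac12)$.

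If $u$ or $v$ exceeds $1$, lowering it to $1$ keeps the same trades and does not decrease the revenue. So assume $u,v\le1$. If both are negative, nothing trades. If both are non-negative, then \eqref{eq:box} and the concavity of $\varphi$ give $g+\lambda r\le H(y)$ and $r\le9\kappa/8$.

By symmetry, the remaining case is $v<0\le u$. Put $z:=-4\kappa v$. Only the first type trades, so $g\le\varphi(u)/2\le\varphi(u/2)$ and
\[
r=\frac u2\,\Prob(Z\ge z)\,(6\kappa-4\kappa u+z)\le\kappa u(3-2u)+\frac\kappa2\le2\kappa.
\]
Thus $g+\lambda r\le H(u)+\lambda\kappa/2\le H(1)+\lambda\kappa/2\le H(3/2)$.
\end{proof}

\subsection{The Hard Sequence}

Set
\[
k:=\big\lfloor\log_{1024}T^{\gamma-\beta}\big\rfloor,\qquad \ell:=\Big\lfloor\frac T{2k}\Big\rfloor,\qquad \epsilon:=\Big(\frac{T^\gamma}{128\,\ell}\Big)^{1/3}=T^{-(1-\gamma)/3+o(1)}.
\]
Let $Z:=\epsilon/W$ with $W$ uniform on $[4\epsilon,1]$. For large $T$, this truncated equal-revenue variable lies in $[\epsilon,1/4]$ and has density at most $2/\epsilon$. It satisfies $z\,\Prob(Z\ge z)\le\epsilon$, and its mean is $\bar z\ge\epsilon\ln\frac1{4\epsilon}$.

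Put $\cM_1:=\cM(32\epsilon,Z/32)$ and $\cM_2:=\cM(\epsilon,Z)$. Both have density at most $1/(2\epsilon^2)$. Their multipliers in Lemma~\ref{lem:market} satisfy $\lambda^{(1)}\le\lambda^{(2)}\le1024\,\lambda^{(1)}$.

Let $\cQ_0$ be uniform on $[\frac34,1]\times[0,\frac14]$, and let $\cQ_j:=\epsilon^2\cM_j+(1-\epsilon^2)\cQ_0$ for $j=1,2$. The two components have disjoint supports, so all three distributions are $\frac1{16}$-smooth. Under $\cQ_0$, every trade has negative GFT and negative revenue, and $(\frac12,\frac12)$ never trades. Hence the first inequality of Lemma~\ref{lem:market} holds for $\cQ_j$ with multiplier $\lambda^{(j)}$. Also, every pair has expected revenue at most $64\epsilon^3$ under $\cQ_j$.

The sequence has $k$ cycles. Each consists of a block of $\ell$ rounds of $\cQ_1$ followed by a block of $\ell$ rounds of $\cQ_2$. The remaining rounds, fewer than $2k$, use $\cQ_0$. Let $G:=\sum_tg_t(\frac12,\frac12)$.

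\paragraph{Feasible Lotteries Have Small Drawdown}
Let a feasible lottery earn $r^{(j)}$ per round under $\cQ_j$. Since $r^{(0)}\le0$, we have $r^{(1)}+r^{(2)}\ge0$. So at most one of these two numbers is negative, and it is at least $-64\epsilon^3$. Within the cycles, any $2\ell$ consecutive rounds have non-negative total revenue, and a shorter interval contains at most $\ell$ rounds of each kind. The drawdown is thus at most $64\epsilon^3\ell+2k\le T^\gamma$.

\paragraph{The Baseline Is Large}
Let $\pi$ play $(\frac12+\epsilon,\frac12-\epsilon)$ with probability $7/8$ and $(\frac12-32\epsilon,\frac12+32\epsilon)$ with probability $1/8$. Neither pair trades under $\cQ_0$. The first pair loses at most $2\epsilon$ per round. The second never loses, and by \eqref{eq:box} it earns $32\epsilon$ under $\cM_1$. So $\pi$ earns at least $2\epsilon$ under $\cM_1$ and at least $-2\epsilon$ under $\cM_2$, and it is feasible.

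Under $\cM_1$, the GFT of $\pi$ is non-negative and that of $(\frac12,\frac12)$ is at most $\bar z/32+128\epsilon$. Under $\cM_2$, the first pair has $u=v=1$. So $\pi$ exceeds $(\frac12,\frac12)$ in GFT by at least $\frac78\varphi(1)-\varphi(\frac34)\ge\bar z/8$. For large $T$ we have $\bar z/8-\bar z/32-128\epsilon\ge\bar z/16$. Therefore
\begin{equation}\label{eq:optlarge}
\optD-G\ge\frac{k\ell\epsilon^2\bar z}{16}\ge\frac{kT^\gamma}{2048}\ln\frac1{4\epsilon}.
\end{equation}

\paragraph{The Learner's Capital Grows Slowly}
For $0\le i\le2k$, let
\[
A_i:=T^\beta+\E\sum_{t\le i\ell}\big(\gft_t(p_t,q_t)-\gft_t(\tfrac12,\tfrac12)\big),\qquad \bar B_i:=\E[B_{i\ell}].
\]
Consider the instance that agrees with ours on the first $i$ blocks and uses $\cQ_0$ afterwards. The learner behaves identically on these blocks, and later it gains neither GFT nor revenue. On that instance, the fixed-price guarantee gives $A_i\ge0$ and GBB gives $\bar B_i\ge0$.

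The prices of a round are independent of its valuations. So if block $i$ uses $\cQ_j$, Lemma~\ref{lem:market} gives
\[
A_i+\lambda^{(j)}\bar B_i\le A_{i-1}+\lambda^{(j)}\bar B_{i-1}.
\]
Let $Y_i:=A_i+\lambda^{(1)}\bar B_i$. A block of $\cQ_1$ has $Y_i\le Y_{i-1}$. A block of $\cQ_2$ has
\[
Y_i\le A_i+\lambda^{(2)}\bar B_i\le A_{i-1}+\lambda^{(2)}\bar B_{i-1}\le1024\,Y_{i-1}.
\]
Since $Y_0=T^\beta$, we obtain $A_{2k}\le1024^kT^\beta\le T^\gamma$. The final rounds add no GFT, so $\E[\alg]\le G+T^\gamma$. Combining this with \eqref{eq:optlarge},
\[
\optD-\E[\alg]\ge T^\gamma\Big(\frac k{2048}\ln\frac1{4\epsilon}-1\Big)=\Omega\big((\gamma-\beta)(1-\gamma)\,T^\gamma\log^2T\big).
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
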